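# Transferring complete-data estimators to surrogate data in finite samples

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper considers studies in which an outcome is missing at random, with a propensity bounded away from 0 and 1, while a covariate and a surrogate outcome are always observed. For a smooth estimating equation of fixed dimension, Chen, Leung and Qin showed how a working model, right or wrong, can improve the asymptotic variance of inverse weighting. We extend this guarantee to every complete-data estimator with finite variance. When the propensity is known, the transferred estimator has exactly the expectation of the original one. Its mean-squared error is no larger, at every sample size and in every dimension, if a variance inequality holds for a single observation. With the population calibration of the working model it is at least as precise as inverse probability subsampling. A parametric propensity and the calibration can be estimated from a pilot sample with negligible effect, uniformly over estimators, if the inequality is strict, the working model contains the scores of the propensity model and the calibration is uniformly consistent. For a binary outcome and a known propensity, the resulting effective sample size bounds the local minimax squared error of every parameter from both sides. The transfer may require exponential computing time.

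*Keywords*: Effective sample size; Estimating equations; Minimax risk; Missing values; Surrogate outcome

## 1. Introduction

In many studies the outcome of interest is recorded for only part of the sample, whereas a cheap proxy is recorded for everyone. The proxy may be a biomarker, an answer to a survey question or the output of a classifier. The value of such a surrogate is well understood when the target is a fixed number of smooth parameters. We ask what it is worth when the complete-data method is of another kind, such as a regression with as many coefficients as observations, a non-linear smoother or an estimator of a non-differentiable functional.

Let $Y$ be the outcome, $X$ the covariate and $S$ the surrogate, and write $V=(S,X)$. Other variables that are always observed may be included in $S$. Let $\delta$ indicate that $Y$ is observed. The data are $N$ independent copies of $(V,\delta,\delta Y)$, and $Y$ is missing at random:
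$$P(\delta=1\mid V,Y)=w(V).$$

For a parameter $\beta_0$ defined by $E[U(Y,X,\beta_0)]=0$, Robins *et al.* (1994) introduced the estimating functions
$$N^{-1}\sum_{i=1}^N\left[\psi(V_i,\beta)+\frac{\delta_i}{w(V_i)}\{U(Y_i,X_i,\beta)-\psi(V_i,\beta)\}\right],\tag{1}$$
where $\psi$ is a guess at $E[U\mid V]$. A poor guess can be worse than $\psi=0$. Chen *et al.* (2008) removed this defect by empirical likelihood. Their theorem 1 states that, when $w$ follows a correct parametric model, their estimator is asymptotically normal with covariance matrix
$$\Sigma^{(0)}_\beta-\Sigma^{(1)}_\beta-\Sigma^{(2)}_\beta.\tag{2}$$
Here $\Sigma^{(0)}_\beta$ belongs to inverse weighting by the true propensity, and the other two matrices are non-negative definite whatever $\psi$ is. For the best $\psi$, expression (2) is the semiparametric bound associated with $U$. The theorem requires a fixed dimension, a smooth $U$ and a non-singular derivative matrix.

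Much has since been added for parameters of this type. Cao *et al.* (2009), Tan (2010) and Rotnitzky *et al.* (2012) combined variance guarantees with double robustness. Cross-fitting attains the bound under a product rate condition (Chernozhukov *et al.*, 2018), which has been weakened by Wang and Shah (2020), Gu *et al.* (2026) and Gu (2026). Mou *et al.* (2022) gave non-asymptotic bounds for linear functionals. Lin *et al.* (2024) treated smooth estimating equations of dimension up to about $N^{2/3}$.

Other authors start from a given complete-data method. Chen and Chen (2000), Cannings and Fan (2022) and Zrnic (2024) corrected the complete-case estimate by a difference of two statistics of the observed variables. The gain then depends on the correlation between the particular statistics. Pseudo-outcomes (Rubin and van der Laan, 2007; Kennedy, 2023) suit regression methods such as linear smoothers. Closest to our construction are the augmented $U$-statistics of fixed order of Schisterman and Rotnitzky (2001) and Kim *et al.* (2024). To our knowledge, none of this work gives a gain in effective sample size that holds for all estimators.

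In this paper we establish such a gain. Suppose, for instance, that $Y$ is binary and $w$ is a known constant. Let $r(x)$ be the correlation between $Y$ and a working prediction, given $X=x$. Once that prediction has been calibrated, an observation is worth
$$\frac{w}{1-(1-w)\,r^2(x)}\tag{3}$$
complete observations. This is the familiar factor of double sampling for a mean. We show that it applies, in mean-squared error and at every $N$, to every estimator with finite variance. When the prediction is correct it is also sharp, in a local minimax sense, for every parameter. The general result covers arbitrary outcomes and propensities bounded away from 0 and 1. It extends to an estimated propensity and calibration under conditions on a pilot sample, which include uniform consistency.

The proof applies the augmentation in expression (1) to each argument of the estimator in turn. It rests on the standard fact that a tensor product of contractions between Hilbert spaces is a contraction. Comparing an experiment with a random deletion, one observation at a time, is an idea from information theory (Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). There the channel is known, whereas here the law of $S$ given $(X,Y)$ need not be.

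Section 2 defines the transfer and Section 3 states its properties. Section 4 works out two examples, and Section 5 discusses limitations. Conditions and proofs are in Appendix A.

## 2. Method proposed

We first specify the data that are to be imitated. A *reference outcome* $Y^\circ$ is drawn from a known conditional distribution $D(\cdot\mid X,Y)$. Our main example is *deletion*: $Y^\circ=Y$ if $\zeta=1$ and $Y^\circ=*$ if $\zeta=0$, where $P(\zeta=1\mid X,Y)=q(X)$. For constant $q$, the reference data contain a random sample of complete pairs whose size is binomial with mean $qN$. The value of $q$ may exceed $w$.

Let $T=T(X_1,Y_1^\circ,\ldots,X_N,Y_N^\circ)$ be the estimator that we would use on the reference data. It may have any dimension and is assumed only to have finite second moments.

Choose a working propensity $\tilde w$ and a working kernel $K(\mathrm dy\mid v)$, which is a signed measure of total mass 1 for each $v$. The kernel is a guess at the true conditional law $K^*$ of $Y$ given $V$. With $x$ held fixed, write
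$$DF(y)=\int F(y^\circ)\,D(\mathrm dy^\circ\mid x,y),\qquad Kf(v)=\int f(y)\,K(\mathrm dy\mid v),$$
and put
$$\Lambda F=Kf(V)+\frac{\delta}{\tilde w(V)}\{f(Y)-Kf(V)\},\qquad f=DF.\tag{4}$$
This is the integral of $F$ against a random signed measure $\Lambda$ of total mass 1 that can be computed from one observation. The *transfer* of $T$ is
$$\hat T=\int\!\cdots\!\int T(X_1,y_1,\ldots,X_N,y_N)\,\Lambda_1(\mathrm dy_1)\cdots\Lambda_N(\mathrm dy_N).\tag{5}$$

Under deletion, the transfer of $N^{-1}\sum_i\zeta_iU(Y_i,X_i,\beta)/q(X_i)$ with $\tilde w=w$ is expression (1) with $\psi=KU$. For a binary outcome, let $m(v)=K(\{1\}\mid v)$ and $Y^\dagger=m+\delta(Y-m)/\tilde w$. Then $\Lambda$ has masses $1-q$, $qY^\dagger$ and $q(1-Y^\dagger)$ at $*$, 1 and 0. Thus equation (5) resembles multiple imputation, except that some imputation probabilities are negative.

Inverse weighting also has a version for a general $T$, provided that $q\leqslant w$. Keep each complete case with probability $q/w$, apply $T$ and average over the subsampling, as in Zadrozny *et al.* (2003). We call the result $\hat T_{\mathrm W}$. For the estimating function above it is expression (1) with $\psi=0$. The negative masses are what allow equation (5) to pass the limit $q\leqslant w$.

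To guard against a poor working model we calibrate it. Write $E_x$ and $\mathrm{var}_x$ for moments given $X=x$, and let
$$\xi=\delta/w-1,\qquad \tau=(1-w)/w.$$
Let $B(v)$ be a vector of working functions whose first component is 1. Let $\mathcal B_x$ be the span of its components when $x$ is fixed, and put $M(x)=E_x[\tau BB^{\mathrm T}]$. The *calibrated kernel* is
$$K_0f(v)=B(v)^{\mathrm T}M(x)^{-1}E_x[\tau B f(Y)].\tag{6}$$
It is a population quantity, and its estimation is the subject of theorem 2. If $K^*f\in\mathcal B_x$, then $K_0f=K^*f$.

The quality of the transfer is governed by two constants $b$ and $\rho$ such that, for almost every $x$ and every square integrable $F=F(Y^\circ)$,
$$|E_x[\Lambda F]-E_x[F]|^2\leqslant b\,\mathrm{var}_x(F),\qquad \mathrm{var}_x(\Lambda F)\leqslant\rho\,\mathrm{var}_x(F).\tag{7}$$
These inequalities involve neither $T$ nor $N$. Since
$$E_x[\Lambda F]-E_x[F]=E_x[(w/\tilde w-1)(K^*f-Kf)],\tag{8}$$
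we can take $b=0$ if either working model is correct.

For deletion with $\tilde w=w$, define
$$c(x)=1+\sup_f\frac{E_x[\tau\{f(Y)-Kf(V)\}^2]}{\mathrm{var}_x\{f(Y)\}},\tag{9}$$
with $0/0=0$. We have $\Lambda F=(1-q)F(*)+q\,[F(Y)+\xi\{F(Y)-KF(V)\}]$, and hence
$$\mathrm{var}_x(\Lambda F)\leqslant q^2c\,\mathrm{var}_x\{F(Y)\}.$$
Also $\mathrm{var}_x\{F(Y^\circ)\}\geqslant q\,\mathrm{var}_x\{F(Y)\}$, with equality when $F(*)=E_x[F(Y)]$. Therefore inequalities (7) hold if $qc\leqslant\rho$, and they hold with $\rho=1$ exactly when $qc\leqslant1$ almost everywhere.

Because $K_0$ is a least squares projection on a space that contains the constants, it has $c\leqslant1/\kappa$ whenever $w\geqslant\kappa$.

## 3. Main results

Write $\mathrm{MSE}_t(T)=E[(T-t)(T-t)^{\mathrm T}]$, and $A\preceq A'$ if $A'-A$ is non-negative definite.

*Theorem 1.* Assume conditions 1 and 2 in Appendix A, which bound the propensities and make the integral (5) converge. Let $N\geqslant1$, and let $T$ be any statistic of the reference data with finite second moments.

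(a) If $\tilde w=w$ or $K=K^*$, then $E[\hat T]=E[T]$.

(b) If inequalities (7) hold with $\rho<1$, then, for every $t$,
$$\mathrm{MSE}_t(\hat T)\preceq\exp\{Nb/(1-\rho)\}\,\mathrm{MSE}_t(T).$$
If they hold with $b=0$ and $\rho\leqslant1$, then $\mathrm{MSE}_t(\hat T)\preceq\mathrm{MSE}_t(T)$.

(c) Let $\tilde w=w$, assume condition 3 on $B$, and let $\hat T_0$ be the transfer with kernel $K_0$. Let $\hat T_1$ be the transfer with any kernel such that $Kf\in\mathcal B_x$ for all $f$, or let it be $\hat T_{\mathrm W}$ when that is defined. Then
$$\mathrm{var}(\hat T_0)=\mathrm{var}(\hat T_1)-\mathrm{var}(\hat T_1-\hat T_0).\tag{10}$$

(d) Let $\tilde w=w$, and let $\hat T^*$ be the transfer with kernel $K^*$. Call a statistic of the observed data *unbiased for $T$* if it has the same expectation as $T$ under every law of $(V,Y)$ with a bounded density relative to the true law, with $w$ unchanged. If $T$ is symmetric in the observations, then $\hat T^*$ has the smallest covariance matrix at the true law among such statistics. If $K^*$ violates inequalities (7) with $\rho=1$, there is a bounded real $T$ for which every such statistic has a larger variance than $T$.

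Equation (10) is the counterpart of expression (2). It says that the calibrated working model cannot increase the variance, whether or not it is correct. Part (d) is the counterpart of the statement that a correct working model attains the bound. Both are exact at every $N$, and neither uses an expansion of $T$.

Part (b) measures the gain. With a known propensity, anything that can be achieved in mean-squared error by observing each outcome with probability $1/c(X)$ can be achieved from the surrogate data. By part (d), the function $1/c$ computed from $K^*$ is the largest for which the mean and the variance bound can be retained for all $T$.

The theorem also yields finite sample inference.

*Corollary 1.* Suppose that conditions 1 and 2 and inequalities (7), with $b=0$ and $\rho\leqslant1$, hold throughout a family of laws for one choice of $(\tilde w,K,D)$. Every test on the reference data then gives a randomized test on the observed data whose two error probabilities are at most doubled. Every confidence set gives a randomized confidence set whose non-coverage probability and expected volume are at most doubled.

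We turn to the case that Chen *et al.* (2008) considered, in which $w=w(\cdot,\theta_0)$ and both $\theta_0$ and the calibration are unknown. Let $\tilde\theta$ and $\tilde K$ be estimates from an independent pilot sample, whose size may be any fixed positive multiple of $N$. Let $\tilde T$ be the transfer that uses $w(\cdot,\tilde\theta)$ and $\tilde K$.

Condition 4 asks for a smooth propensity model whose scores lie in $\xi\mathcal B_x$, a root $N$ consistent $\tilde\theta$, and a $\tilde K$ that is consistent for $K_0$ uniformly in $x$. No rate is required of $\tilde K$, and the working model may be wrong. Lemma 2 in Appendix A constructs $\tilde K$ under continuity and compactness assumptions.

*Theorem 2.* Assume conditions 1–4 and fix $\rho<1$. There is a sequence $\varepsilon_N=o_p(1)$, determined by the pilot sample, such that the following holds with probability tending to 1. For every $D$ for which $(w,K_0)$ satisfies inequalities (7) with this $\rho$, every $T$ with finite second moments and every $t$,
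$$E[(\tilde T-\hat T_0)(\tilde T-\hat T_0)^{\mathrm T}]\preceq\varepsilon_N\,\mathrm{var}(T)\tag{11}$$
and
$$\mathrm{MSE}_t(\tilde T)\preceq\mathrm{MSE}_t(\hat T_0)+\varepsilon_N\mathrm{MSE}_t(T)\preceq(1+\varepsilon_N)\,\mathrm{MSE}_t(T),\tag{12}$$
where expectations are conditional on the pilot sample.

The same $\varepsilon_N$ serves all estimators, so $T$ and $q$ may be chosen after the pilot sample has been seen. For a binary outcome, lemma 2 provides a uniformly consistent estimate $\tilde c$ of $c$, and we may take $q=\rho'/\tilde c$ for any fixed $\rho'<1$.

We now recover a statement in the form (2). Let $\dot w=\partial w/\partial\theta$ at $\theta_0$, and let $G=E[\partial U/\partial\beta^{\mathrm T}]$ at $\beta_0$.

*Corollary 2.* Assume conditions 1–4, and let $D$ be deletion with a constant $q\in(0,\kappa)$, where $\kappa$ is the lower bound on $w$. Suppose that
$$T-\beta_0=N^{-1}\sum_{i=1}^N\zeta_i\,\phi(Y_i,X_i)/q+R_N,\qquad N\,E\|R_N\|^2\to0,\tag{13}$$
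for a fixed square integrable $\phi$ with mean 0. Split $2N$ observations into halves, use each half as the pilot for the other, and let $\hat\beta$ be the average of the two transfers. Then $(2N)^{1/2}(\hat\beta-\beta_0)$ is asymptotically normal with mean 0 and covariance matrix
$$\Sigma=E[\phi\phi^{\mathrm T}]+E[\tau(\phi-K_0\phi)(\phi-K_0\phi)^{\mathrm T}].$$
Suppose further that $\phi=-G^{-1}U(\beta_0)$, that the conditions of Chen *et al.* (2008) hold, and that the components of $(\psi-E[\psi])/(1-w)$ lie in $\mathcal B_x$, where $\psi$ is their limiting working function. Then
$$\Sigma=\Sigma^{(0)}_\beta-\Sigma^{(1)}_\beta-\Sigma^{(2)}_\beta-\Sigma^{(3)}_\beta$$
for a non-negative definite $\Sigma^{(3)}_\beta$.

Appendix A.3 verifies expression (13) for the root of a smooth estimating equation. In that special case, the further reduction from projecting on all working functions and scores jointly is a known idea; see Qin *et al.* (2009) and Tan (2010). The contribution of theorems 1 and 2 is that the guarantee survives when no expansion such as expression (13) exists.

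Part (d) of theorem 1 is restricted to unbiased competitors. For a binary outcome we can remove that restriction. Fix a conditional law $\bar P(\cdot\mid x)$ of $(S,Y)$, and let $\bar\mu(x)$ and $\bar m(v)$ be the corresponding probabilities that $Y=1$ given $X=x$ and given $V=v$. Put
$$\sigma^2(x)=\bar\mu(1-\bar\mu)+\bar E_x[\tau\bar m(1-\bar m)],\qquad \bar q(x)=\bar\mu(1-\bar\mu)/\sigma^2(x).$$

For $0<\eta<1$, let $\mathcal M$ be any set of laws of $(X,Y)$ whose regression functions $\mu(x)=P(Y=1\mid X=x)$ satisfy
$$\sup_x|\mu(x)-\bar\mu(x)|\leqslant\kappa^2\eta/2.$$
Let $\mathcal P$ consist of all laws of $(X,S,Y)$ whose $(X,Y)$-marginal is in $\mathcal M$ and whose conditional law given $X$ has a density in $[1-\eta,1+\eta]$ relative to $\bar P$. For a parameter $t$ on $\mathcal M$, let $\mathcal R_N$ be the minimax value of $E\|\hat t-t\|^2$ over $\mathcal P$, based on the observed data. Let $\mathcal R_N^\circ(q)$ be the minimax value over $\mathcal M$, based on reference data under deletion.

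*Theorem 3.* Let $Y$ be binary and $w$ be known, with $w$ and $\bar\mu$ in $[\kappa,1-\kappa]$. Put $\lambda=(1+\eta)/(1-\eta)$ and suppose that $\lambda\bar q\leqslant1$. For every $N$, every such $\mathcal M$ and every parameter $t$ with values in a separable Hilbert space,
$$\mathcal R_N^\circ(\lambda\bar q)\leqslant\mathcal R_N\leqslant\mathcal R_N^\circ(\bar q/\lambda).$$

No differentiability of $t$ and no smoothness of the model are assumed. Suppose, for example, that $\bar q$ is constant and that $\mathcal R^\circ_N(q)\sim C(qN)^{-a}$ for each constant $q$. Then $\mathcal R_N$ is asymptotically within a factor $\lambda^{a}$ of $C(\bar qN)^{-a}$, and this factor tends to 1 with $\eta\to0$. Thus sharp constants carry over, as well as rates.

In a parametric model $\mu(x,\beta)$, the reference data with $q=\bar q$ have information $E[\dot\mu\dot\mu^{\mathrm T}/\sigma^2(X)]$ at $\bar\mu$, where $\dot\mu=\partial\mu/\partial\beta$. This is the full semiparametric information (Chen and Breslow, 2004), and not only that associated with a given $U$.

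## 4. Two examples

The following are exact calculations with a known constant $w$.

In the first example $Y$ is binary. For the calibrated kernel, equation (9) gives $c=1+\tau\{1-r^2(x)\}$, where $r(x)$ is the multiple correlation between $Y$ and $B$ given $X=x$. Its reciprocal is expression (3).

A fixed kernel can also be useful. Let $S$ be binary, and let $K$ be the point mass at $S$. Then
$$c(x)=1+\tau\,\frac{P(S\neq Y\mid X=x)}{\mu(x)\{1-\mu(x)\}}.$$
Take $w=0.1$, and suppose that $P(S\ne Y\mid X)\leqslant0.02$ and $0.25\leqslant\mu\leqslant0.75$. Then $c\leqslant1.96$. With 10% of the outcomes observed, we can therefore match the bias, and not exceed the variance, of any estimator that uses a random 50% of them. No pilot sample is needed. The dimension of $X$ is unrestricted, and the errors of $S$ may depend on $(X,Y)$ in any way within the stated bound.

In the second example $(Y,S)$ is bivariate normal given $X$, with $\mathrm{var}(Y\mid X)=s^2$, correlation $r\in(-1,1)$ and arbitrary mean functions. Take $K=K^*$, and let $h_k$ be the orthonormal Hermite polynomial of degree $k$ in the standardized outcome. The residuals $h_k-K^*h_k$ are orthogonal, with variances $1-r^{2k}$. Hence $c=1/w$, and deletion shows no gain in the worst case.

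The gain appears with another reference experiment. Let $a=1+\tau(1-r^2)$, and let $Y^\circ$ be $Y$ plus independent normal noise of variance $(a-1)s^2$. Then $D$ maps the $k$th Hermite polynomial in the standardized $Y^\circ$ to $a^{-k/2}h_k$. For $k\geqslant1$, the variance of that polynomial is therefore multiplied under $\Lambda$ by
$$a^{-k}\{1+\tau(1-r^{2k})\}\leqslant a^{-k}\{1+k\tau(1-r^2)\}\leqslant1.$$
Different degrees remain orthogonal, so inequalities (7) hold with $\rho=1$. With the true kernel, the surrogate data are thus at least as good, for every estimator, as a fully observed regression with error variance $as^2$.

## 5. Concluding remarks

The variance reduction from a surrogate can be treated as a property of a single observation, which every estimator then inherits. This separates the missing data problem from the analysis of the complete-data method.

The results have several limitations. The integral (5) has up to $3^N$ terms even for a binary outcome, and we have no efficient algorithm for a general $T$. The transfer preserves the mean and bounds the variance, but it does not reproduce the distribution of $T$. If $q$ is chosen too large, part (b) of theorem 1 gives no protection. Condition 4 is stronger than what Chen *et al.* (2008) required for one estimating equation, because it must serve estimators that concentrate on small sets of covariate values. Finally, the lower bound against all estimators has been proved only for binary outcomes.

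## Appendix A

All variables take values in Euclidean spaces, and $C$ denotes a constant that may change between appearances. We use the following conditions.

*Condition 1.* The true and working propensities take values in $[\kappa,1-\kappa]$ for some $\kappa>0$.

*Condition 2.* Each working kernel has total mass 1 and satisfies
$$E_x\Big[\Big\{\int|f(y)|\,|K|(\mathrm dy\mid V)\Big\}^2\Big]\leqslant C\,E_x[f^2(Y)]$$
for almost every $x$ and every $f$, where $|K|$ is the total variation measure.

*Condition 3.* The vector $B$ is bounded and has first component 1. The eigenvalues of $M(x)$ are bounded away from 0.

*Condition 4.*

(a) On a ball around $\theta_0$, $w(v,\theta)$ lies in $[\kappa,1-\kappa]$ and has two derivatives in $\theta$ that are bounded uniformly in $v$.

(b) The components of $\dot w/(1-w)$ lie in $\mathcal B_x$.

(c) The pilot sample is independent of the data, and $d_N=\|\tilde\theta-\theta_0\|=O_p(N^{-1/2})$.

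(d) With probability tending to 1, $\tilde K$ satisfies condition 2 and
$$E_x[(\tilde Kf-K_0f)^2]\leqslant e_N^2E_x[f^2]$$
for almost every $x$ and every $f$, where $e_N=o_p(1)$.

Condition 2 holds for $K^*$ by Jensen's inequality. It holds for $K_0$ under conditions 1 and 3, since $K_01=1$ and $|K_0|$ is at most a constant multiple of the law of $Y$ given $X$. If $Y$ takes finitely many values, with conditional probabilities given $X$ bounded away from 0, it holds for every kernel on those values with mass 1 and bounded total variation.

*Lemma 1.* Let $Z_1,\ldots,Z_N$ be independent. Let $\Lambda_1,\ldots,\Lambda_N$ be independent random signed or complex measures of total mass 1 such that
$$E\Big[\Big(\int|F|\,\mathrm d|\Lambda_i|\Big)^2\Big]\leqslant C\,E|F(Z_i)|^2\quad\text{for all }F.$$
For square integrable $T=T(Z_1,\ldots,Z_N)$, the integral $\hat T=\int T\,\mathrm d\Lambda_1\cdots\mathrm d\Lambda_N$ converges absolutely almost surely, and $T\mapsto\hat T$ is continuous in mean square. Moreover,

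(a) if $E[\Lambda_iF]=E[F(Z_i)]$ for all $i$ and $F$, then $E[\hat T]=E[T]$;

(b) if, for all $i$ and all complex-valued $F$,
$$|E[\Lambda_iF]-E[F(Z_i)]|^2\leqslant b\,\mathrm{var}\{F(Z_i)\},\qquad\mathrm{var}(\Lambda_iF)\leqslant\rho\,\mathrm{var}\{F(Z_i)\},$$
with $\rho<1$, then $E|\hat T|^2\leqslant\exp\{Nb/(1-\rho)\}E|T|^2$. If $b=0$ and $\rho\leqslant1$, then $E|\hat T|^2\leqslant E|T|^2$.

*Proof.* Take the $Z_i$ to be independent of the measures. Let $T_j$ be obtained by integrating the first $j$ arguments of $T$ against $\Lambda_1,\ldots,\Lambda_j$ and evaluating the others at $Z_{j+1},\ldots,Z_N$. Then $T_0=T$ and $T_N=\hat T$. Given everything except $(Z_j,\Lambda_j)$, there is a function $F$ with $T_{j-1}=F(Z_j)$ and $T_j=\Lambda_jF$.

Applying this first to $|T|$ and $|\Lambda_i|$ shows that the absolute integral has second moment at most $C^NE|T|^2$. This gives convergence and continuity, and it justifies Fubini's theorem. Part (a) follows because $E[T_j]=E[T_{j-1}]$.

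For part (b), let $F(Z_j)$ have mean $u$ and variance $s^2$. By the Cauchy–Schwarz inequality,
$$(|u|+b^{1/2}s)^2\leqslant\Big(1+\frac b{1-\rho}\Big)\{|u|^2+(1-\rho)s^2\}.$$
Consequently
$$E|\Lambda_jF|^2\leqslant(|u|+b^{1/2}s)^2+\rho s^2\leqslant\Big(1+\frac b{1-\rho}\Big)E|F(Z_j)|^2.$$
When $b=0$ and $\rho\leqslant1$, the middle term is at most $E|F(Z_j)|^2$. Multiplying the resulting bounds on $E|T_j|^2$ over $j$ completes the proof.

For a real measure, the inequalities in part (b) pass from real to complex $F$ by adding those for the real and imaginary parts.

The next lemma gives one way to meet condition 4(d). Let $g(y\mid x)$ be the conditional density of $Y$, and let
$$H(x,y)=E[\tau BB^{\mathrm T}\mid X=x,Y=y].$$
Densities and integrals refer to counting measure on finite sets and to Lebesgue measure otherwise. Let $e_1$ be the first co-ordinate vector.

*Lemma 2.* Assume conditions 1, 3, 4(a) and 4(c), with a pilot sample of size $n_0\to\infty$, and suppose that

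(i) $X$ ranges over a fixed product of finite sets and compact intervals, and $Y$ over a finite set or the real line;

(ii) the joint density of $(X,Y)$ is positive and continuous, $H$ is continuous, and the laws $g(\cdot\mid x)$ are uniformly tight;

(iii) the pilot sample gives a conditional density $\tilde g$ with $\sup_x\int(\tilde g-g)^2/g\,\mathrm dy=o_p(1)$, and a vector $\tilde B$ with first component 1 and $\sup_v\|\tilde B-B\|=o_p(1)$.

Divide each continuous co-ordinate into intervals of equal length of exact order $1/\log(n_0)$, keeping distinct discrete values apart. Let $\tilde H(x,y)$ be the average of $\tilde\tau\tilde B\tilde B^{\mathrm T}$ over the complete pilot cases in the cell of $(x,y)$, weighted by $1/\tilde w$. Here $\tilde\tau=(1-\tilde w)/\tilde w$, and $\tilde H=0$ for an empty cell. With $\tilde M(x)=\int\tilde H\tilde g\,\mathrm dy$, the kernel
$$\tilde K(\mathrm dy\mid v)=\tilde B(v)^{\mathrm T}\tilde M(x)^{-1}\tilde H(x,y)\,e_1\,\tilde g(y\mid x)\,\mathrm dy$$
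satisfies condition 4(d). If $Y$ is binary, the plug-in estimate of $c(x)$ for $K_0$ is uniformly consistent.

*Proof.* A fixed compact set meets at most $\log^C(n_0)$ cells, each of probability at least $\log^{-C}(n_0)$ for large $n_0$. If the true $w$ and $B$ are used, Chebyshev's inequality, a union bound and uniform continuity show that $\tilde H\to H$ in probability, uniformly on that set. Using $\tilde w$ and $\tilde B$ instead changes all the weighted averages by $o_p(1)$, uniformly.

Since $\tilde H$ is bounded with probability tending to 1, tightness gives $\sup_x\int\|\tilde H-H\|^2g\,\mathrm dy=o_p(1)$. With assumption (iii), this implies that
$$\sup_x\int\|\tilde H\tilde g-Hg\|^2/g\,\mathrm dy=o_p(1).$$
By the Cauchy–Schwarz inequality, $\tilde M\to M$ uniformly. The kernel $K_0$ is given by the same formula as $\tilde K$ with the true quantities. The same inequality therefore gives, uniformly in $v$ and with probability tending to 1,
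$$|\tilde Kf-K_0f|\leqslant o_p(1)\,(E_x[f^2])^{1/2},\qquad\int|f|\,\mathrm d|\tilde K|\leqslant C(E_x[f^2])^{1/2}.$$
Also $\tilde K1=\tilde B^{\mathrm T}e_1=1$.

For binary $Y$, put $u=H(x,1)e_1g(1\mid x)$. Then
$$c=1+\frac{u_1-u^{\mathrm T}M^{-1}u}{g(0\mid x)g(1\mid x)},$$
and the last assertion follows.

For finite $Y$, weighted cell frequencies provide $\tilde g$. In a normal linear model, the density fitted with consistent parameter estimates does so.

### A.1. Proof of theorem 1

Condition on $X_1,\ldots,X_N$. The measures $\Lambda_i$ are then independent. By conditions 1 and 2 and Jensen's inequality for $D$, they satisfy the integrability assumption of lemma 1 with $Z_i=Y_i^\circ$.

Part (a) follows from equation (8) and lemma 1(a). For part (b), apply lemma 1(b) to $a^{\mathrm T}(T-t)$ for an arbitrary vector $a$. Its transfer is $a^{\mathrm T}(\hat T-t)$, because each measure has mass 1. Then average over the covariates.

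For part (c), $\hat T_1$ is the integral (5) for measures $\Lambda^{(1)}$ of the form
$$\Lambda^{(1)}F=f+\xi(f-h),\qquad f=DF,\quad h\in\mathcal B_x.$$
For a kernel, $h=Kf$. For $\hat T_{\mathrm W}$, $h=F(*)$. In the latter case $\Lambda^{(1)}$ is a probability measure whose mean is the law of $Y^\circ$, so lemma 1 applies by Jensen's inequality.

Let $\Lambda^{(0)}$ correspond to $K_0$. Equation (6) implies that
$$E_x[\tau h\,(f-K_0f)]=0\qquad\text{for all } h\in\mathcal B_x\text{ and all }f.\tag{14}$$
We have $E[\xi\mid V,Y]=0$ and $E[\xi^2\mid V,Y]=\tau$. Hence, for any $F'$ with $f'=DF'$,
$$E_x[(\Lambda^{(1)}F-\Lambda^{(0)}F)\,\Lambda^{(0)}F']=E_x[\tau(K_0f-h)(f'-K_0f')]=0.$$

By independence, the conditional expectations of $\hat T_1\hat T_0'$ and $\hat T_0\hat T_0'$ agree whenever $T$ and $T'$ are products of functions of single arguments. Such products span a dense subspace, so the continuity in lemma 1 extends the identity to all real square integrable $T$ and $T'$. Apply it to pairs of components of $T$. Since $\hat T_1-\hat T_0$ has mean 0, it is uncorrelated with $\hat T_0$, which proves equation (10).

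For part (d), let $\Lambda^*$ correspond to $K^*$, which is held fixed at the true law. Given all the $(V_i,Y_i)$, the product of the $\Lambda_i^*$ has mean $\prod_iD(\cdot\mid X_i,Y_i)$. Absolute integrability persists under a bounded change of density, so $\hat T^*$ is unbiased for $T$. Let $\check T$ be another unbiased statistic with finite variance, and put $\Delta=\check T-\hat T^*$.

Take a bounded function $F(x,y^\circ)$, and set $f=DF$ and $l=K^*f+(f-K^*f)/w$. For small $|s|$, the function $1+sl$ is proportional to a bounded density. Since $E[l\mid V]=K^*f$, the likelihood ratio of one incomplete observation is proportional to
$$1+s\{\delta l+(1-\delta)K^*f\}=1+s\Lambda^*F.$$
Thus $E[\Delta\prod_i(1+s\Lambda_i^*F)]=0$ for all small $s$. The coefficient of $s^N$ gives
$$E\Big[\Delta\prod_{i=1}^N\Lambda_i^*F\Big]=0.$$

By polarization, the products $\prod_iF(X_i,Y_i^\circ)$ span a dense subspace of the symmetric square integrable statistics. Hence $E[\Delta\hat T^{*\mathrm T}]=0$. As $E[\Delta]=0$, we obtain $\mathrm{var}(\check T)=\mathrm{var}(\hat T^*)+\mathrm{var}(\Delta)$.

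Finally, suppose that inequalities (7) fail with $\rho=1$. There is a countable family of bounded functions that is dense in $L_2$ of every Borel probability measure. By continuity, one member $F_1$ satisfies $\mathrm{var}_x(\Lambda^*F_1)>\mathrm{var}_x(F_1)$ on a set $A$ of positive probability. Put
$$F=I(x\in A)(F_1-E_x[F_1]),\qquad T=\sum_iF(X_i,Y_i^\circ).$$
Then $\mathrm{var}(\hat T^*)>\mathrm{var}(T)$, and the minimality of $\hat T^*$ completes the proof.

### A.2. Proof of theorem 2

Condition on the pilot sample, on the event that $\tilde\theta$ is in the ball of condition 4(a) and that condition 4(d) holds. Let $\tilde\Lambda$ be the estimated measure, and put $\Gamma=\tilde\Lambda-\Lambda^{(0)}$, so that $\Gamma1=0$.

Fix $x$ and $F$. Let $s^2=\mathrm{var}_x(F)$ and $f=DF-E_x[F]$, so that $E_x[f^2]\leqslant s^2$. From equation (4),
$$\Gamma F=\delta(1/\tilde w-1/w)(f-\tilde Kf)-\xi(\tilde Kf-K_0f).$$
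It follows that $E_x|\Gamma F|^2\leqslant C(d_N+e_N)^2s^2$ and that
$$E_x[\Gamma F]=E_x[(w/\tilde w-1)(f-\tilde Kf)].$$

Uniformly in $v$, we have $w/\tilde w-1=-(\tilde\theta-\theta_0)^{\mathrm T}\dot w/w+O(d_N^2)$. Because $\dot w/w=\tau\dot w/(1-w)$, condition 4(b) and equation (14) give $E_x[(\dot w/w)(f-K_0f)]=0$. Therefore
$$|E_x[\Gamma F]|\leqslant Cd_N(d_N+e_N)s.$$

Let $\alpha_N=C(d_N+e_N)(1+N^{1/2}d_N)+N^{-1}$, which is $o_p(1)$ and does not depend on $D$. For a suitable $C$, we have shown that
$$\mathrm{var}_x(\Gamma F)\leqslant\alpha_N^2s^2,\qquad|E_x[\Gamma F]|^2\leqslant\alpha_N^2s^2/N.$$

Put $\gamma=(1-\rho^{1/2})/2$ and $L=\gamma/\alpha_N$, and work on the event $L>1$, whose probability tends to 1. For complex $z$ with $|z|=L$, the measure $\Lambda^{(0)}+z\Gamma$ meets the assumptions of lemma 1(b), with $b$ replaced by $\gamma^2/N$ and $\rho$ by $(1-\gamma)^2$. Since $1-(1-\gamma)^2\geqslant\gamma$, the resulting factor is at most $\exp(\gamma)<2$.

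It suffices to treat a real $T$. Let $Q(z)=\sum_{k=0}^NQ_kz^k$ be the integral of $T-E[T]$ against the product of the measures $\Lambda_i^{(0)}+z\Gamma_i$. Lemma 1, applied given the covariates, yields $E|Q(z)|^2\leqslant2\,\mathrm{var}(T)$ on the circle $|z|=L$. Averaging over the circle gives
$$\sum_kL^{2k}E[Q_k^2]\leqslant2\,\mathrm{var}(T).$$
Now $\tilde T-\hat T_0=Q(1)-Q(0)=\sum_{k\geqslant1}Q_k$. By the Cauchy–Schwarz inequality,
$$E[(\tilde T-\hat T_0)^2]\leqslant\varepsilon'_N\,\mathrm{var}(T),\qquad\varepsilon_N'=2/(L^2-1).$$

Both $\mathrm{var}(T)$ and, by theorem 1, $\mathrm{MSE}_t(\hat T_0)$ are at most $\mathrm{MSE}_t(T)$. The triangle inequality in mean square then gives expressions (11) and (12) with $\varepsilon_N=\varepsilon_N'+2(\varepsilon_N')^{1/2}$.

### A.3. Proofs of the corollaries

For corollary 1, let $T\in[0,1]$ be the rejection probability of the test. Theorem 1 with $t=0$ and $t=1$ gives
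$$E[\hat T^2]\leqslant E[T],\qquad E[(1-\hat T)^2]\leqslant E[1-T].$$
Define $\pi(u)=2\max(u,0)^2$ for $u\leqslant\frac12$, and $\pi(u)=1-\pi(1-u)$ otherwise. Then $\pi$ takes values in $[0,1]$, with $\pi(u)\leqslant2u^2$ and $1-\pi(u)\leqslant2(1-u)^2$. Rejecting with probability $\pi(\hat T)$ at most doubles each error probability.

For a confidence set, apply this to the indicator that each point is excluded, using one uniform variable for all points. Integrating the inclusion probabilities gives the bound on expected volume.

For corollary 2, we have $qc\leqslant q/\kappa<1$. The transfer of expression (13) is
$$\hat T_0-\beta_0=N^{-1}\sum_{i=1}^N[\phi_i+\xi_i\{\phi_i-K_0\phi(V_i)\}]+\hat R_N,$$
where $E\|\hat R_N\|^2\leqslant E\|R_N\|^2$ by theorem 1. By theorem 2, $\tilde T-\hat T_0=o_p(N^{-1/2})$. Averaging the two halves and applying the central limit theorem gives the stated limit.

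Equations (36) and (37) of Chen *et al.* (2008) show that expression (2) is the covariance matrix of $\phi+\xi(\phi-h)$. The components of $h$ are linear combinations of those of $(\psi-E[\psi])/(1-w)$ and $\dot w/(1-w)$, so they lie in $\mathcal B_x$. By equation (14), expression (2) exceeds $\Sigma$ by
$$\Sigma_\beta^{(3)}=E[\tau(K_0\phi-h)(K_0\phi-h)^{\mathrm T}].$$

We also verify expression (13) for a smooth estimating equation. Let $\beta$ range over a compact convex set in which $\beta_0$ is interior and is the only zero of $u(\beta)=E[U(\beta)]$, with $G$ non-singular. Suppose that $U$ and its first two derivatives are dominated by a function with a finite fourth moment. Let $T$ minimize $\|u_N(\beta)\|$, where $u_N=N^{-1}\sum_i\zeta_iU_i/q$, and put
$$Z=\sup_\beta(\|u_N-u\|+\|\dot u_N-\dot u\|).$$

The moment inequality for empirical processes (van der Vaart and Wellner (1996), theorem 2.14.1), applied to these Lipschitz parametric classes, gives $E[Z^4]=O(N^{-2})$. Since $\|\beta-\beta_0\|\leqslant C\|u(\beta)\|$, we have $\|T-\beta_0\|\leqslant CZ$.

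If $Z$ is below a small constant, then $T$ is interior and $\dot u_N(T)$ is non-singular, so $u_N(T)=0$. Taylor's expansion then gives $\|R_N\|\leqslant CZ^2$. Otherwise $\|R_N\|\leqslant CZ$, which is again at most a multiple of $Z^2$. Thus $E\|R_N\|^2=O(N^{-2})$.

### A.4. Proof of theorem 3

Lemma 1 extends to statistics in a separable Hilbert space by summing over an orthonormal basis.

For the upper bound, use the kernel with $K(\{1\}\mid v)=\bar m(v)$. Put $Y^\dagger=\bar m+\delta(Y-\bar m)/w$ and $\varphi=Y^\dagger-\bar\mu$. Then $\bar E_x[\varphi]=0$ and $\bar E_x[\varphi^2]=\sigma^2$. Under any law in $\mathcal P$, the bounds on the density give
$$\mathrm{var}_x(Y^\dagger)\leqslant E_x[\varphi^2]\leqslant(1+\eta)\sigma^2,\qquad\mathrm{var}_x(Y)\geqslant(1-\eta)\bar\mu(1-\bar\mu).$$
Hence $c=\mathrm{var}_x(Y^\dagger)/\mathrm{var}_x(Y)\leqslant\lambda/\bar q$. Condition 2 holds because both outcomes have conditional probability at least $(1-\eta)\kappa$. By theorem 1(b), every estimator for deletion with $q=\bar q/\lambda$ has a transfer with no larger risk throughout $\mathcal P$.

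For the lower bound we transfer in the opposite direction. Let $l=Y-\bar\mu+\tau(Y-\bar m)$, so that
$$|l|\leqslant1/\kappa,\qquad\bar E_x[l]=0,\qquad\bar E_x[Yl]=\sigma^2\geqslant\kappa/2.$$
Take a member of $\mathcal M$ with regression function $\mu$. Keep its law of $X$, and give $(S,Y)$ the conditional density $1+(\mu-\bar\mu)l/\sigma^2$ relative to $\bar P$. This density lies in $[1-\eta,1+\eta]$ and gives $P(Y=1\mid X)=\mu$. The resulting law $P_\mu$ therefore belongs to $\mathcal P$.

Let $O$ denote one incomplete observation, and let $\bar P_O$ be its conditional law under $\bar P$. Since $\delta l+(1-\delta)\bar E[l\mid V]=\varphi$, the conditional density of $O$ under $P_\mu$ relative to $\bar P_O$ is $1+(\mu-\bar\mu)\varphi/\sigma^2$. This also lies in $[1-\eta,1+\eta]$.

From one reference observation with $q=\lambda\bar q$, form the signed measure
$$\Pi(\mathrm do)=\left\{1+\frac{\zeta(Y-\bar\mu)}{q\sigma^2}\,\varphi(o)\right\}\bar P_O(\mathrm do\mid x).$$
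It has mass 1 and a bounded density, and its definition does not involve $\mu$. Its conditional mean is the law of $O$ under $P_\mu$. For a square integrable $F(O)$, the Cauchy–Schwarz inequality gives
$$(\bar E_x[F\varphi])^2\leqslant\sigma^2\,\overline{\mathrm{var}}_x(F)\leqslant\frac{\sigma^2}{1-\eta}\,\mathrm{var}_x(F),$$
where moments without a bar refer to $P_\mu$. Also $E_x[(Y-\bar\mu)^2]\leqslant(1+\eta)\bar\mu(1-\bar\mu)$. Therefore
$$\mathrm{var}_x(\Pi F)\leqslant\frac{E_x[(Y-\bar\mu)^2]}{q\sigma^4}(\bar E_x[F\varphi])^2\leqslant\frac{\lambda\bar q}{q}\,\mathrm{var}_x(F)=\mathrm{var}_x(F).$$

Apply lemma 1 given the covariates, with $Z_i=O_i$ and the measures $\Pi_i$. It turns any observed-data estimator with finite maximal risk into a reference-data estimator whose risk at each member of $\mathcal M$ is at most the original risk at the corresponding $P_\mu$. Hence $\mathcal R_N^\circ(\lambda\bar q)\leqslant\mathcal R_N$.
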